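\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Two smoothness thresholds for the higher cumulants of linear statistics in the one-dimensional jellium model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear statistic $s=(1/N)\sum_i f(x_i)$ of the harmonically confined one-dimensional jellium model at fixed coupling $\alpha>0$, for Lipschitz $f$. The Coulomb gas method predicts that the cumulant of order $q\ge3$ behaves as $c_q/N^{3(q-1)}$, where $c_q$ depends on $f$ only at the two edges of the gas. We ask how smooth $f$ has to be in the bulk for this to be true. We prove that an integrable derivative of order $q-1$ suffices, and that no H\"older exponent below $q-1$ does. Much less is needed if the cumulant is averaged over translations of $f$ by one interparticle spacing, or if one only expands the limiting generating function to order $q$. For $f$ smooth near the edges, both procedures give $c_q$ when $f\in C^r$ with $r>2-2/q$, and both can fail at $r=2-2/q$. For $q=3$ this is Onsager's exponent $1/3$ for $f'$. It comes from an identity that expresses the averaged cumulant through the increments of $f'$. We also show that Weierstrass test functions produce singularities of the rate function, at its minimum, of every real order greater than two.
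\end{abstract}

\section{Introduction}

For a sum $\sum_i f(x_i)$ of independent and identically distributed variables, the cumulants do not care whether $f$ is smooth. In a Coulomb system they do. Screening suppresses slowly varying fluctuations of the charge, and the cumulants of a smooth statistic are what is left after many cancellations. They are usually computed by finding the large deviation function first and then expanding it around its minimum. This exchanges the limit $N\to\infty$ with a Taylor expansion, and it gives no indication of how much smoothness the cancellations require.

We examine this point in the one-dimensional jellium model. Its $N$ particles have the Gibbs weight $e^{-E}$, with
\be\label{energy}
E[\{x_i\}]=\frac{N^2}{2}\sum_{i=1}^N x_i^2-\alpha N\sum_{i\ne j}|x_i-x_j|\;,
\ee
where $\alpha>0$ is fixed. The mean density $\rho_N$, normalised to unity, converges weakly to the uniform density on $J=[-2\alpha,2\alpha]$. We consider
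\[
s=\frac1N\sum_{i=1}^N f(x_i)\;,\qquad g=f'\;,
\]
where $f$ is Lipschitz on the real line unless stated otherwise. The limit
\be\label{Lambda}
\Lambda(\mu)=\lim_{N\to\infty}N^{-3}\ln\langle e^{-\mu N^3s}\rangle
\ee
exists, and $s$ has large deviations at speed $N^3$ with rate function $\Psi(s)=\sup_\mu[-\mu s-\Lambda(\mu)]$ (see Section~\ref{sec:rate}).

Flack, Majumdar and Schehr \cite{FMS} expanded $\Psi$ to second order. They found that $\langle s\rangle\to\bar s$ and $N^3\,{\rm Var}(s)\to b$, with
\[
\bar s=c_1=\frac1{4\alpha}\int_J f\,dx\;,\qquad b=c_2=\frac1{4\alpha}\int_J g^2\,dx\;.
\]
If the expansion is continued, it predicts that the normalised cumulant
\[
C_{q,N}(f)=N^{3(q-1)}\kappa_q(s)
\]
converges, for $q\ge3$, to a quantity determined by the edges alone,
\be\label{cq}
c_q=\frac1{4\alpha}\left[\frac{d^{q-3}}{dx^{q-3}}\,g(x)^q\right]_{x=-2\alpha}^{x=2\alpha}.
\ee
Predictions of this kind have been developed in several works.
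\begin{itemize}
\item De Bruyne, Le Doussal, Majumdar and Schehr \cite{DLMS} found that the higher cumulants of smooth radial statistics of Coulomb gases are boundary terms, in any dimension. They mention non-smooth $f$ as a direction for further study.
\item Le Doussal and Schehr \cite{LS} treated the trapped Riesz gas. They note that the exchange of limits is an unproved assumption.
\item Bourgade, Le Doussal and Schehr \cite{BLS} removed the radial symmetry, including in one dimension (their Appendix C). They justify the exchange for $q=3,4$ in the two-dimensional gas at $\beta=2$ with analytic data.
\end{itemize}
These papers use a temperature of order $N$ in the units of \eqref{energy}. This changes the powers of $N$ but not the variational problem that leads to \eqref{cq}. An expression of the same algebraic form appears at the soft edge of the log-gas \cite{KL}.

Our question comes from the example $f(x)=|x|$ of \cite{FMS}. There the kink leaves the variance formula intact, but it makes $\Psi'''$ jump exactly at $\bar s$. A defect in the bulk, of which \eqref{cq} knows nothing, is thus harmless at order two and visible at order three. \emph{How rough can $f$ be before the prediction breaks down at order $q$?} It turns out that there are two thresholds, $q-1$ derivatives and $2-2/q$ derivatives. The two numbers coincide only for $q=2$, so the variance gives no hint of the distinction.

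Below, $C^r$ with non-integer $r$ is the H\"older class, $x_+=\max(x,0)$, and ``smooth near the edges'' means $C^\infty$ near $\pm2\alpha$. All statements hold for every fixed $\alpha>0$. The first one concerns the cumulants themselves.

\begin{theorem}\label{T1}
Let $q\ge3$. Suppose that, in a neighbourhood of $J$, the function $g$ is continuous and the distribution $f^{(q-1)}$ is a finite measure. Then
\be\label{main}
C_{q,N}(f)=\int\rho_N\,(g^q)^{(q-2)}+o(1)\;,
\ee
where the integral is over a fixed interval slightly larger than $J$. The error is $O(1/N)$ if $q\ge4$. If $f^{(q-1)}$ is an integrable function near $J$, then $C_{q,N}(f)\to c_q$. This condition is sharp in two senses.
\begin{itemize}
\item[(a)] If $q\ge4$ and $f(x)=x+x_+^{q-2}$ near $J$, then $C_{q,N}(f)$ has different limits along even and odd $N$, although $\Lambda$ is analytic at $0$.
\item[(b)] For every non-integer $r\in(1,q-1)$ there is $f\in C^r$, affine near the edges, for which $C_{q,N}(f)$ is unbounded. If $r>2$, the rate function of this $f$ is exactly quadratic near $\bar s$.
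\end{itemize}
\end{theorem}

Formula \eqref{main} reduces to \eqref{cq} when $\rho_N$ is replaced by its weak limit. The gas is a crystal, however, and $\rho_N$ keeps oscillating with period $4\alpha/N$. This causes the failures (a) and (b). To remove the effect of the lattice we average over one period,
\be\label{avg}
\overline C_{q,N}(f)=\frac1{4\alpha}\int_0^{4\alpha}C_{q,N}\big(f(\,\cdot-\tau/N)\big)\,d\tau\;.
\ee
The role that $\int g^2$ plays for the variance is then taken by
\be\label{Iq}
I_q(f)=\int_J\int_J\frac{|g(x)-g(y)|^q}{|x-y|^{q-1}}\,dx\,dy\;.
\ee

\begin{theorem}\label{T2}
Let $q\ge3$. Suppose that $f$ is smooth near the edges and that $I_q(f)<\infty$. The second condition holds if $f\in C^r$ with $r>2-2/q$. Then
\be\label{T2eq}
\lim_{N\to\infty}\overline C_{q,N}(f)=c_q\;,\qquad
\Lambda(\mu)=\sum_{j=1}^q c_j\frac{(-\mu)^j}{j!}+o(|\mu|^q)\quad(\mu\to0)\;.
\ee
\end{theorem}

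\begin{theorem}\label{T3}
Both conclusions in \eqref{T2eq} can fail for $f\in C^{2-2/q}$. More precisely:
\begin{itemize}
\item[(a)] For $q\ge3$ and $0<h\le1-2/q$ there is $g\in C^h$, supported in the interior of $J$, with $\limsup_N N^{qh-q+2}\,|\overline C_{q,N}(f)|>0$. For such $g$ one has $c_q=0$.
\item[(b)] Let $0<h<1$ and let $\chi\ge0$ be smooth, non-zero and supported in the interior of $J$. If $g(x)=\chi(x)\sum_{j\ge0}2^{-jh}\cos(2^jx)$, then near $\mu=0$ and $s=\bar s$
\be\label{weier}
-\bar s\mu+\frac b2\mu^2-\Lambda(\mu)\asymp|\mu|^{2/(1-h)},\qquad
\Psi(s)-\frac{(s-\bar s)^2}{2b}\asymp|s-\bar s|^{2/(1-h)},
\ee
where $\asymp$ means that the ratio lies between two positive constants.
\end{itemize}
\end{theorem}

For $q=3$ the critical H\"older exponent of $f'$ is $1/3$, as in Onsager's criterion for the conservation of energy in an ideal fluid. Our identity \eqref{structure} for the averaged cumulant is an analogue of the Duchon--Robert formula for the energy flux \cite{DR}. We use it as the commutator estimate is used in \cite{CET}, and the idea of testing sharpness on a lacunary series comes from \cite{Eyink}. The function $|x|$ lies exactly on the borderline, since $I_3$ diverges logarithmically at a kink.

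The other tools we borrow are the ordering of the particles \cite{Baxter}, Kunz's transfer operator \cite{Kunz}, a dipole sum rule of the type reviewed in \cite{Martin}, and the convex envelope description of the equilibrium state, which is familiar from the link with the Burgers equation \cite{LD}. Transitions of non-integer order were found for power-law statistics of the log-gas in \cite{VMS}.

In Section~\ref{sec:cum} we derive \eqref{main}. Section~\ref{sec:rough} contains the proof of Theorem~\ref{T2}. In Section~\ref{sec:valid} we construct the examples of Theorems~\ref{T1} and~\ref{T3}. Section~\ref{sec:concl} lists some open questions.

\section{The computation of the cumulants via a sum rule}\label{sec:cum}

We first write the cumulants as integrals of $g$ against kernels concentrated near the diagonal. An exact sum rule then lets us lower the order of the kernel one step at a time. Throughout, $\ell=4\alpha$, and $C,c$ are positive constants independent of $N$.

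\subsection{General set up}\label{sec:setup}

Order the particles and put
\[
y_i=Nx_i=a_i+\xi_i\;,\qquad a_i=\ell\Big(i-\frac{N+1}2\Big).
\]
Then $E=\frac12\sum_i\xi_i^2+{\rm const}$. The $\xi_i$ are therefore independent standard Gaussians conditioned on $\xi_i<\xi_{i+1}+\ell$ for all $i<N$.

\medskip\noindent{\bf Transfer operator.} We recall the argument of \cite{Kunz} (see also \cite{JJ}). Let $v(\xi)=(2\pi)^{-1/4}e^{-\xi^2/4}$, and let $K$ be the Hilbert--Schmidt operator on $L^2(\mathbb R)$ with kernel $v(\xi)\mathbf 1_{\xi<\eta+\ell}\,v(\eta)$. It is irreducible, because the kernel of $K^m$ is positive for $\xi<\eta+m\ell$. Jentzsch's theorem \cite[Theorem V.6.6]{Schaefer} states that a compact operator with a non-negative irreducible kernel has a positive spectral radius $\lambda_0$, with an almost everywhere positive eigenfunction. Let $\psi$ and $\psi^*$ be these eigenfunctions for $K$ and $K^*$, normalised by $(\psi^*,\psi)=1$.

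Suppose that $K\phi=\lambda\phi$ with $|\lambda|=\lambda_0$. Then $\lambda_0|\phi|\le K|\phi|$, and pairing with $\psi^*$ shows that equality holds. Hence $\phi$ has a constant phase on every half-line $(\xi-\ell,\infty)$, and so on $\mathbb R$. It follows that $\lambda=\lambda_0$, and that $(\psi^*,\phi)=0$ only if $\phi=0$. The eigenspace is thus one-dimensional, and $(\psi^*,\psi)\ne0$ excludes a Jordan block. With $P=K/\lambda_0$ we obtain, in operator norm,
\be\label{gap}
P^m=\psi\,(\psi^*,\cdot\,)+O(e^{-cm})\;.
\ee

For $i_1\le\dots\le i_m$ and bounded functions $F_1,\dots,F_m$,
\be\label{moments}
\Big\langle\prod_{j}F_j(\xi_{i_j})\Big\rangle
=\frac{(v,P^{i_1-1}F_1P^{i_2-i_1}F_2\cdots F_mP^{N-i_m}v)}{(v,P^{N-1}v)}\;.
\ee
We call \emph{stationary chain} the process $(\xi_i)_{i\in\mathbb Z}$ with moments $(\psi^*,F_1P^{i_2-i_1}\cdots F_m\psi)$, and for this chain we set $y_i=i\ell+\xi_i$. Equations \eqref{gap} and \eqref{moments} have three consequences. In the first two we assume $|F_j|\le1$.
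\begin{itemize}
\item[(i)] A moment factorises across a gap $\Delta$ between consecutive indices, up to $O(e^{-c\Delta})$. A joint cumulant is a polynomial in the moments that vanishes under exact factorisation. Using the largest gap, we get $|\kappa(F_1(\xi_{i_1}),\dots,F_m(\xi_{i_m}))|\le Ce^{-c(i_m-i_1)}$.
\item[(ii)] The moment \eqref{moments} differs from its stationary value by $O(e^{-c\min(i_1,N-i_m)})$.
\item[(iii)] The density of $\xi_i$ is $p_{i,N}=((P^*)^{i-1}v)(P^{N-i}v)/(v,P^{N-1}v)$. For $\phi\in L^2$, the functions $P\phi$ and $P^*\phi$ are continuous and bounded by $C\|\phi\|_2\,v$. Hence $p_{i,N}$ is continuous, $p_{i,N}\le Cv^2$, and $p_{i,N}\to p=\psi\psi^*$ pointwise as $i$ and $N-i$ tend to infinity.
\end{itemize}
The bounds in (i) and (iii) also hold in the stationary chain. There the pair density $\psi^*(\xi)P^m(\xi,\eta)\psi(\eta)$ is bounded uniformly in $m\ge1$, by the same estimate on $P$ and $P^*$.

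By (iii), $\rho_N(x)=\sum_ip_{i,N}(Nx-a_i)$ is continuous, bounded uniformly in $N$, and exponentially small away from $J$. It converges weakly to $\mathbf 1_J/\ell$. Because it is uniformly bounded,
\be\label{weak}
\int\varphi\,\rho_N\,dx\to\frac1\ell\int_J\varphi\,dx\qquad\text{for every }\varphi\in L^1(\mathbb R)\;.
\ee

\medskip\noindent{\bf The kernels.} For $q\ge2$ define
\be\label{u}
u_q^N(z_1,\dots,z_q)=\sum_{i_1,\dots,i_q}\kappa\big(\mathbf 1_{y_{i_1}>z_1},\dots,\mathbf 1_{y_{i_q}>z_q}\big)\;.
\ee
Up to a constant factor, this is the connected correlation function of the electric field. Let $u_q$ be the same sum in the stationary chain. Both kernels are symmetric, and $u_q$ is unchanged when all its arguments are shifted by $\ell$.

The variable $\mathbf 1_{y_i>z}$ equals the constant $\mathbf 1_{a_i>z}$ unless $|\xi_i|\ge|z-a_i|$. By (iii), each term of \eqref{u} is therefore bounded by $Ce^{-|z_j-a_{i_j}|}$, for every $j$. We take the geometric mean of these $q$ bounds and of the bound (i), and sum over the indices. With $\diam z=\max_{j,k}|z_j-z_k|$, this gives
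\be\label{decay}
|u_q^N(z)|\le Ce^{-c\diam z-c\dist(z_1,NJ)}\;,\qquad|u_q(z)|\le Ce^{-c\diam z}\;.
\ee
Suppose next that all $|z_j|\le(2\alpha-\eta)N$, with $\eta>0$ fixed. The terms in which some $|z_j-a_{i_j}|$ exceeds $\eta N/2$ have an exponentially small sum, and (ii) applies to the others. Thus
\be\label{bulk}
u_q^N(z)=u_q(z-a_1)+O(e^{-cN})\;.
\ee
Here and below, a scalar added to a vector is added to every component.

For a function $\Phi$ on $\mathbb R^q$ put
\begin{align}
T_q[\Phi]&=N^{2q-3}\int_{\mathbb R^q}u_q^N(Nt)\,\Phi(t)\,dt\nonumber\\
&=N^{q-2}\int dw\int dx\;u_q^N(Nx+w)\,\Phi(x+w/N)\;,\label{T}
\end{align}
where $w=(0,w_2,\dots,w_q)$ and $dw=dw_2\cdots dw_q$. We write $T_q(g_1,\dots,g_q)$ when $\Phi(t)=\prod_jg_j(t_j)$. Let $S(f)=\sum_if(x_i)$ and $g_j=f_j'$. Since
\[
f(x_i)-f(a_i/N)=\int g(t)\,(\mathbf 1_{y_i>Nt}-\mathbf 1_{a_i>Nt})\,dt\;,
\]
we have
\be\label{Tcum}
T_q(g_1,\dots,g_q)=N^{2q-3}\kappa\big(S(f_1),\dots,S(f_q)\big)\;,\qquad C_{q,N}(f)=T_q(g,\dots,g)\;.
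\ee
We shall often use the following consequence of \eqref{decay}, which we call \emph{locality}. If $\Phi$ has at most polynomial growth and vanishes near $\{(x,\dots,x):x\in J\}$, then $T_q[\Phi]=O(e^{-cN})$. In particular, we may multiply $g$ by a smooth cut-off equal to $1$ near $J$.

\medskip\noindent{\bf The sum rule.} Let $X=\sum_i\xi_i=N\sum_ix_i$. The constraints are invariant under a common shift of the $\xi_i$. Tilting the measure by $e^{\theta X}$ therefore shifts every $\xi_i$ by $\theta$, and every $x_i$ by $\theta/N$. On the other hand, differentiating a tilted cumulant at $\theta=0$ adds an entry $X$ to it. For smooth $g_j$ that are compactly supported or constant, \eqref{Tcum} now gives
\be\label{sumrule}
T_m(g_1,\dots,g_{m-1},1)=\sum_{j=1}^{m-1}T_{m-1}(g_1,\dots,g_j',\dots,g_{m-1})\qquad(m\ge3)\;,
\ee
and $T_2(g_1,1)=\int g_1\rho_N\,dx$. By iteration,
\be\label{ones}
T_m(g_1,1,\dots,1)=\int g_1^{(m-2)}\rho_N\,dx\;.
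\ee

\subsection{The cumulant of order $q$ for large $N$}\label{sec:extract}

We now prove \eqref{main}. By locality we may assume that $g$ has compact support and satisfies the hypotheses on the whole line. Suppose first that $g$ is smooth. Let $\omega$ be its modulus of continuity, and let $M=\sum_{j=0}^{q-2}\|g^{(j)}\|_1$. Define the symmetric form
\[
R_m(h_1,\dots,h_m)=T_m(h_1,\dots,h_m)-\int(h_1\cdots h_m)^{(m-2)}\rho_N\,dx\;.
\]
We claim that, with $C$ depending only on $\alpha$ and $q$,
\be\label{Rbound}
|R_q(g,\dots,g)|\le
\begin{cases}CM^2\,\omega(1/N)\;,&q=3\;,\\ CM^q/N\;,&q\ge4\;.\end{cases}
\ee

\medskip\noindent{\bf Reduction to increments.} By the Leibniz rule, $R_m$ also satisfies \eqref{sumrule}, and $R_2(h,1)=0$. Put
\[
\Delta_m(h_1;h_2,\dots,h_m)=T_m\Big[h_1(t_1)\prod_{j=2}^m\big(h_j(t_j)-h_j(t_1)\big)\Big].
\]
Expanding the product gives
\be\label{expand}
\Delta_m=\sum_{A\subset\{2,\dots,m\}}(-1)^{|A|}\,R_m\Big(h_1\prod_{j\in A}h_j,\ (h_j)_{j\ge2,\,j\notin A},\ \underbrace{1,\dots,1}_{|A|}\Big).
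\ee
We could write $R_m$ in place of $T_m$ here because the product of the entries does not depend on $A$, and the signs sum to zero. The term $A=\emptyset$ is $R_m(h_1,\dots,h_m)$. Every other term has an entry $1$, so the sum rule reduces it to order $m-1$, or to zero if $m=2$.

Call $g^{(j_1)}\cdots g^{(j_n)}$ a monomial of degree $n$ and weight $j_1+\dots+j_n$. Starting from $R_q(g,\dots,g)$, apply the sum rule whenever an entry equals $1$. Otherwise, move an entry of largest weight to the first position and apply \eqref{expand}. Each use of the sum rule lowers the order by one and raises the total weight by one. Thus $R_q(g,\dots,g)$ is a linear combination, with coefficients depending only on $q$, of terms $\Delta_m(h_1;h_2,\dots,h_m)$ with $2\le m\le q$. In each term the $h_j$ are monomials of total degree $q$ and total weight $q-m$, and $h_1$ has the largest weight. By \eqref{decay} and \eqref{T},
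\be\label{Dbound}
|\Delta_m|\le CN^{m-2}\int dw\,e^{-c|w|}\int dx\,|h_1(x)|\prod_{j=2}^m\big|h_j(x+w_j/N)-h_j(x)\big|\;.
\ee

\medskip\noindent{\bf The case $q\ge4$.} We have $\|g^{(j)}\|_\infty\le M$ for $j\le q-3$. A monomial of degree $n\ge1$ therefore has $L^1$ norm at most $M^n$ if its weight is at most $q-2$, and supremum at most $M^n$ if its weight is at most $q-3$.

The weights of $h_1,h_2',\dots,h_m'$ add up to $q-1$, and each is at most $q-2$. Indeed, if $m=q$ they are all $0$ or $1$, while if $m<q$ the weight of $h_1$ lies between $1$ and $q-2$. Since $2(q-2)>q-1$, at most one of them equals $q-2$. In \eqref{Dbound} we write each increment as $(w_j/N)\int_0^1h_j'(x+\theta w_j/N)\,d\theta$. We then bound a factor of largest weight in $L^1$ and the others in $L^\infty$. The result is $|\Delta_m|\le CN^{m-2}N^{-(m-1)}M^q$, as claimed.

\medskip\noindent{\bf The case $q=3$.} The terms are $\Delta_3(g;g,g)$, $\Delta_2(g';g^2)$ and $\Delta_2(gg';g)$. In each of them we bound one increment of $g$ by $(1+|w|)\,\omega(1/N)$. In the first, the remaining increment has $L^1$ norm at most $M|w|/N$. In the other two we use $\|g'\|_1\le M$. This completes the proof of \eqref{Rbound}.

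\medskip\noindent{\bf Removing the smoothness assumption.} For $g$ as in Theorem~\ref{T1}, apply \eqref{Rbound} to its mollifications $g_\varepsilon$. Their norms $M$ stay bounded, and their moduli of continuity do not exceed that of $g$. They converge uniformly to $g$, so $T_q(g_\varepsilon,\dots,g_\varepsilon)\to C_{q,N}(f)$ at fixed $N$. The functions $(g_\varepsilon^q)^{(q-2)}$ are bounded in $L^1$, have a common compact support, and converge as distributions. They therefore converge weakly as measures to $(g^q)^{(q-2)}$. Since $\rho_N$ is continuous, \eqref{main} follows with the stated error.

If $f^{(q-1)}$ is integrable, so is $(g^q)^{(q-2)}$. By \eqref{weak}, $C_{q,N}(f)$ then tends to $\ell^{-1}\int_J(g^q)^{(q-2)}dx=c_q$.

\subsection{Two examples}

By locality, the convergence to $c_q$ also holds for polynomials.
\begin{itemize}
\item For $f(x)=x^2$ we get $c_3=32\alpha^2$ and $c_4=256\alpha^2$. This agrees with the expansion of $-\Lambda'(\mu)=\frac43\alpha^2(1+2\mu)^{-2}$, which follows from the rate function of \cite{FMS}.
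\item For $f(x)=x^3$ the expectation in \eqref{Lambda} is infinite for all $\mu\ne0$. The normalised cumulants converge nevertheless, with $c_3=0$ and $c_4=41472\,\alpha^6$.
\end{itemize}

\section{Rough test functions}\label{sec:rough}

In this section $f$ is Lipschitz and smooth near the edges. We prove the two statements of Theorem~\ref{T2} by separate arguments, both of which lead to the integral $I_q$.

\subsection{The averaged cumulants}\label{sec:avg}

Suppose first that $g$ is supported in the interior of $J$. The kernel
\[
\bar u(z)=\frac1\ell\int_0^\ell u_q(z+\tau)\,d\tau
\]
is symmetric, invariant under all common shifts, and bounded by $Ce^{-c\diam z}$. By \eqref{bulk},
\be\label{avg1}
\overline C_{q,N}(f)=N^{2q-3}\int\bar u(Nt)\prod_{j=1}^qg(t_j)\,dt+O(e^{-cN})\;.
\ee

Take $\varphi_1,\dots,\varphi_{q-1}\in C_c^\infty$, apply \eqref{sumrule} to $g_j(x)=\varphi_j(Nx+\tau)$, and let $N\to\infty$ through odd values. Then $a_1\in\ell\mathbb Z$, and \eqref{decay} and \eqref{bulk} give
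\[
\int_{\mathbb R^q}u_q(z)\prod_{j<q}\varphi_j(z_j+\tau)\,dz=\frac d{d\tau}\int_{\mathbb R^{q-1}}u_{q-1}(z)\prod_{j<q}\varphi_j(z_j+\tau)\,dz\;.
\]
The right-hand side is the derivative of an $\ell$-periodic function, so its average vanishes. By symmetry, for every $j$ and almost all values of the other variables,
\be\label{zero}
\int\bar u(z)\,dz_j=0\;.
\ee
This is where $q\ge3$ matters. For $q=2$ the integral equals $1/\ell$, which is the origin of the bulk term $b$.

Now consider the polynomial
\[
Q(\zeta_1,\dots,\zeta_q)=-\frac12\,(\zeta_2-\zeta_1)^2\prod_{j=3}^q(\zeta_j-\zeta_1)\;.
\]
It is homogeneous of degree $q$, and the coefficient of $\zeta_1\cdots\zeta_q$ in it is $1$. Every other monomial of degree $q$ omits at least one variable. When we substitute $\zeta_j=g(t_j)$, the integral of such a monomial against $\bar u(Nt)$ converges absolutely, and it vanishes by \eqref{zero}. We may therefore replace $\prod_jg(t_j)$ in \eqref{avg1} by $Q(g(t_1),\dots,g(t_q))$. With the notation $\delta_yg(x)=g(x+y)-g(x)$, we obtain
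\be\label{structure}
\overline C_{q,N}(f)=-\frac{N^{q-2}}2\int dw\,\bar u(w)\int dx\,(\delta_{w_2/N}g)^2\prod_{j=3}^q\delta_{w_j/N}g+O(e^{-cN})\;.
\ee
This identity holds for every bounded $g$ supported in the interior of $J$. It contains $q$ increments at scale $1/N$ and a prefactor $N^{q-2}$, which explains the exponent $1-2/q$ for $g$.

By the inequality of arithmetic and geometric means, the main term of \eqref{structure} is at most
\[
C\int_{\mathbb R}(N|y|)^{q-1}e^{-cN|y|}\;\frac{\|\delta_yg\|_q^q}{|y|^{q-1}}\,dy
\]
in absolute value. If $I_q(f)<\infty$, the last fraction is integrable. The factor in front of it is bounded and tends to zero for each $y\ne0$. Hence $\overline C_{q,N}(f)\to0=c_q$.

For general $f$, locality lets us assume that $g$ is compactly supported and smooth outside a compact subset of the interior of $J$. Choose $g_0\in C_c^\infty$ equal to $g$ outside a slightly larger such set $A$. Choose also a smooth $\chi$, supported in the interior of $J$ and equal to $1$ near $A$. The function
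\[
g^{\otimes q}-g_0^{\otimes q}-(\chi g)^{\otimes q}+(\chi g_0)^{\otimes q}
\]
vanishes near the diagonal. By locality its contribution is exponentially small, uniformly over the translations in \eqref{avg}. The estimate \eqref{Rbound} is also uniform under these translations. The averaged cumulants for $g_0$ and $\chi g_0$ therefore tend to $c_q$ and to $0$. The one for $\chi g$ tends to $0$ by the previous paragraph, since multiplication by $\chi$ keeps the integral \eqref{Iq} finite. This proves the first statement in \eqref{T2eq}.

\subsection{The rate function}\label{sec:rate}

\noindent{\bf Existence of the limit.} This step uses only that $f$ is Lipschitz. Let
\[
H_y(x)=\tfrac12(x-y)^2+\mu f(x)\;,
\]
and let $x(y)$ be the smallest minimiser of $H_y$. Minimisers are non-decreasing in $y$ and lie within $2|\mu|\|g\|_\infty$ of $y$. The expectation in \eqref{Lambda} equals
\[
\frac1{Z_N}\Big(\frac N{\sqrt{2\pi}}\Big)^N\int_{x_1<\dots<x_N}\exp\Big(-N^2\sum_iH_{a_i/N}(x_i)\Big)\,dx\;.
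\]
Here $Z_N$ is the probability that $N$ independent standard Gaussians satisfy the ordering constraints, so that $e^{-CN}\le Z_N\le1$. Dropping the ordering gives an upper bound. Restricting each $x_i-x(a_i/N)$ to the interval $((i-1)/N^2,i/N^2)$ gives a lower bound. The logarithms of both bounds are $-N^2\sum_i\min H_{a_i/N}+O(N^2)$. Hence
\be\label{HL}
\Lambda(\mu)=-\frac1\ell\int_J\min_xH_y(x)\,dy\;.
\ee
At fixed $\mu$, monotonicity shows that the minimiser is unique for all but countably many $y$. So $\Lambda$ is differentiable everywhere, with $\Lambda'(\mu)=-\ell^{-1}\int_Jf(x(y))\,dy$. For a finite and differentiable $\Lambda$, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives the large deviation principle with rate function $\Psi$.

\medskip\noindent{\bf Separating the edges from the gaps.} Let $W(x)=x^2/2+\mu f(x)$, let $\widetilde W$ be its convex envelope, and let $W^*(y)=y^2/2-\min H_y$ be its Legendre transform. For small $\mu$, the minimisers $L_\pm=x(\pm2\alpha)$ lie where $W$ is smooth and strictly convex. They are smooth functions of $\mu$, determined by
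\be\label{edges}
L_\pm+\mu g(L_\pm)=\pm2\alpha\;.
\ee
We have $(W^*)'(y)=x(y)$ almost everywhere, and $\widetilde W'$ is the generalised inverse of $x(\cdot)$. Two integrations by parts give
\[
\int_JW^*dy=\Big[\frac{xy^2}2-yW(x)\Big]+\frac12\int_{L_-}^{L_+}(\widetilde W')^2dx\;,
\]
where the bracket is taken between $(x,y)=(L_-,-2\alpha)$ and $(L_+,2\alpha)$.

We call \emph{gaps} the components of the set $\{W>\widetilde W\}$ in $(L_-,L_+)$. The function $G=W'-\widetilde W'$ vanishes almost everywhere outside the gaps. On each gap, $\widetilde W'$ is constant and $G$ has zero mean. Thus $\int(\widetilde W')^2=\int(W')^2-\int G^2$, and \eqref{HL} becomes
\be\label{split}
\Lambda(\mu)=\Lambda_0(\mu)-\frac{D(\mu)}{8\alpha}\;,\qquad D(\mu)=\int_{L_-}^{L_+}G^2\,dx\;,
\ee
where
\be\label{L0}
\Lambda_0(\mu)=\frac1\ell\Big[\frac{xy^2}2-yW(x)\Big]+\frac1{2\ell}\int_{L_-}^{L_+}(x+\mu g)^2dx-\frac{2\alpha^2}3\;.
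\ee

The function $\Lambda_0$ is smooth near $0$. By \eqref{edges}, the expression \eqref{L0} is stationary in $L_\pm$, so
\[
\ell\,\Lambda_0'(\mu)=-\big[yf(x)\big]+\int_{L_-}^{L_+}(x+\mu g)\,g\,dx\;.
\]
This expression is stationary in $L_\pm$ as well. We conclude that
\be\label{L0pp}
\Lambda_0(0)=0\;,\qquad\Lambda_0'(0)=-\bar s\;,\qquad\Lambda_0''(\mu)=\frac1\ell\int_{L_-}^{L_+}g^2\,dx\;,
\ee
as in the one-interval computation of \cite{DLMS}. If $L=y-\mu g(L)$, Lagrange's inversion formula states that the coefficient of $(-\mu)^n/n!$ in the Taylor expansion of $F(L)$ is $(g^nF')^{(n-1)}(y)$. Taking $F'=g^2$, we find $\Lambda_0^{(j)}(0)=(-1)^jc_j$ for all $j\ge1$. It remains to show that $D(\mu)=o(|\mu|^q)$.

\medskip\noindent{\bf The contribution of the gaps.} Let $B$ be a gap, with length $|B|$ and midpoint $x_B$. Let $g_B$ be the mean of $g$ on $B$, and put $E_B=\mu^2\int_B(g-g_B)^2dx$. On $B$ we have $\mu(g-g_B)=G-(x-x_B)$. Moreover,
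\[
\int_B(x-x_B)\,G\,dx=-\int_B(W-\widetilde W)\,dx\le0\;.
\]
Expanding the square in $E_B$ therefore gives
\be\label{gapineq}
\int_BG^2\,dx+\frac{|B|^3}{12}\le E_B\;.
\ee
In particular $|B|\le\sqrt{12}\,|\mu|\,\|g\|_\infty$. Since $12E_B/|B|^3\ge1$, we also have $\int_BG^2\le E_B\,(12E_B/|B|^3)^{q/2-1}$. By Jensen's inequality,
\[
E_B^{q/2}\le|\mu|^q\,|B|^{q/2-2}\int_B\int_B|g(x)-g(y)|^q\,dx\,dy\;.
\]
The powers of $|B|$ combine to $|B|^{1-q}\le|x-y|^{1-q}$. Summing over the gaps, we get
\[
D(\mu)\le12^{q/2-1}|\mu|^q\sum_B\int_B\int_B\frac{|g(x)-g(y)|^q}{|x-y|^{q-1}}\,dx\,dy\;.
\]
The squares $B\times B$ are disjoint and lie within $O(\mu)$ of the diagonal. If $I_q(f)<\infty$, the integrand is integrable on a neighbourhood of $J\times J$, because $g$ is bounded and smooth near the edges. The sum therefore tends to zero with $\mu$. This completes the proof of Theorem~\ref{T2}.

\section{Limits of validity of the formula}\label{sec:valid}

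We now show that neither threshold can be lowered. The first two examples exploit the lattice. The remaining ones exploit the roughness of $g$ itself.

\subsection{The special case $f(x)=x+x_+^{q-2}$}

We need to know that $\rho_N$ really oscillates. Non-constancy of the limiting density goes back to Kunz, who proved it outside a countable set of couplings \cite{Kunz,Lewin}. To cover every $\alpha$ and to compare even with odd $N$, we check the auxiliary bound
\be\label{bragg}
\hat p(k)=\int e^{ik\xi}p(\xi)\,d\xi\ \ge\ e^{-k^2/2}\qquad\text{if $k$ is an odd multiple of }2\pi/\ell\;.
\ee

Fix a particle $n$. Moving outwards from it on each side, write each constraint as $\mathbf 1_{y_i<y_{i+1}}=1-\mathbf 1_{y_i>y_{i+1}}$, and stop the first time the term $1$ is chosen. This places $n$ in a block of $j$ particles in reversed order, decoupled from two ordered blocks. Summing over $n$, with $Z_0=1$, we get
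\[
Z_N\sum_{n=1}^N\langle e^{ik\xi_n}\rangle=\sum_{\substack{m+j+m'=N\\ j\ge1}}Z_mZ_{m'}Y_j\;,\qquad
Y_j=(-1)^{j-1}\,\mathbb E\Big[\mathbf 1_{y_1>\dots>y_j}\sum_{n=1}^je^{ik\xi_n}\Big].
\]
In $Y_j$ the $\xi_n$ are independent standard Gaussians, and we may take $y_n=\xi_n+\ell(n-\frac{j+1}2)$. For our values of $k$ we have $e^{ik\xi_n}=(-1)^{j-1}e^{iky_n}$, so the two signs cancel. On the set $y_1>\dots>y_j$, the Gaussian weight is proportional to a symmetric function of the $y_n$, and $Y_j$ is a positive multiple of
\[
\int_{\mathbb R^j}e^{iky_1}\prod_ne^{-y_n^2/2}\prod_{n<n'}e^{-\ell|y_n-y_{n'}|/2}\,dy\;.
\]
Each factor $e^{-\ell|y|/2}$ is a positive superposition of plane waves, and the Gaussian integral of a plane wave is positive. Thus $Y_j>0$. We keep only the $N$ terms with $j=1$, for which $Y_1=e^{-k^2/2}$ and $Z_mZ_{m'}\ge Z_N$. Dividing by $NZ_N$ and letting $N\to\infty$ gives \eqref{bragg}.

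Now let $q\ge4$ and $f(x)=x+x_+^{q-2}$ near $J$. Then $g=1+(q-2)x_+^{q-3}$, and $(g^q)^{(q-2)}$ is the sum of a bounded function and an atom of mass $q\,(q-2)!$ at the origin. Equations \eqref{main} and \eqref{weak} give
\be\label{atom}
C_{q,N}(f)=c_q+q\,(q-2)!\,\Big(\rho_N(0)-\frac1{4\alpha}\Big)+o(1)\;.
\ee
Put $\varrho(z)=\sum_{n\in\mathbb Z}p(z-n\ell)$. By (iii), $\rho_N(0)$ tends to $\varrho(0)$ along odd $N$ and to $\varrho(\ell/2)$ along even $N$. The continuous function $\varrho(z)-\varrho(z+\ell/2)$ has Fourier coefficients $(2/\ell)\hat p(k)$ at the odd multiples $k$ of $2\pi/\ell$, and no others. They are positive by \eqref{bragg}. By Fej\'er's theorem, the value of this function at $0$ is at least the sum of the two coefficients with $k=\pm2\pi/\ell$. Hence
\[
\lim_{N\ {\rm odd}}C_{q,N}(f)-\lim_{N\ {\rm even}}C_{q,N}(f)\ \ge\ \frac{q\,(q-2)!}{\alpha}\,e^{-\pi^2/(8\alpha^2)}>0\;.
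\]

On the other hand, $g$ is Lipschitz near $J$. For small $\mu$, the function $W$ is therefore convex on $[L_-,L_+]$, and there are no gaps. So $\Lambda=\Lambda_0$, which is analytic because $f$ is a polynomial near each edge. This proves Theorem~\ref{T1}(a). In particular, the fourth cumulant cannot be read off the rate function for the convex function $x+x_+^2$.

\subsection{Test functions with fewer than $q-1$ derivatives}

Fix a non-integer $r\in(1,q-1)$, and let $\mathcal B$ be the Banach space of $C^{r-1}$ functions supported in $[-\alpha,\alpha]$. For each $N$, the map $\gamma\mapsto T_q(\gamma,1,\dots,1)$ is a bounded linear functional on $\mathcal B$. We test it, for odd $N$, on the real and imaginary parts of $\gamma_N(x)=\chi(x)e^{ikNx}$. Here $k=2\pi/\ell$, and $\chi\in\mathcal B$ is smooth with $\int\chi>0$. We have $\|\gamma_N\|_{C^{r-1}}\le CN^{r-1}$. Since $e^{ikNx_i}=e^{ik\xi_i}$, equation \eqref{ones} gives
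\[
\frac{T_q(\gamma_N,1,\dots,1)}{(ikN)^{q-2}}=\frac1N\sum_i\langle\chi(x_i)e^{ik\xi_i}\rangle+O(1/N)\ \longrightarrow\ \frac{\hat p(k)}\ell\int\chi\,dx>0\;.
\]
The norms of the functionals thus grow at least as $N^{q-1-r}$. By the Banach--Steinhaus theorem, $T_q(\gamma,1,\dots,1)$ is unbounded for some fixed real $\gamma\in\mathcal B$.

Now $T_q(1+t\gamma,\dots,1+t\gamma)$ is a polynomial in $t$ of degree at most $q$, and its linear coefficient is $q\,T_q(\gamma,1,\dots,1)$. By interpolation, it is unbounded in $N$ for at least one $t\in\{0,1,\dots,q\}$. For this $t$, let $f$ be a primitive of $1+t\gamma$. Then $f\in C^r$, and $C_{q,N}(f)$ is unbounded.

If $r>2$, then $g$ is Lipschitz and there are no gaps for small $\mu$. Since $g=1$ near both edges, \eqref{edges} and \eqref{L0pp} give $\Lambda''(\mu)=b$ near $0$. Hence $\Psi$ is exactly quadratic near $\bar s$. This proves Theorem~\ref{T1}(b).

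\subsection{The special case of a lacunary series}

We first check that the kernel $\bar u$ is not zero, for any $q\ge3$ and any $\alpha$. Let $F$ be smooth, non-zero and supported in $[0,1]$, with $0\le F\le1$. For $0<\varepsilon\le1$ put $F_\varepsilon=F(\cdot/\varepsilon)$ and $\varphi=F_\varepsilon'$. In the stationary chain,
\[
\int\bar u\,\varphi^{\otimes q}\,dz=\frac1\ell\int_0^\ell d\tau\sum_{i_1,\dots,i_q\in\mathbb Z}\kappa\big(F_\varepsilon(y_{i_1}-\tau),\dots,F_\varepsilon(y_{i_q}-\tau)\big)\;.
\]
Expand the cumulants in moments. The terms $\langle F_\varepsilon(y_i-\tau)^q\rangle$ contribute exactly $(\varepsilon/\ell)\int F^q$. Every other term contains either two moments or a moment involving two different particles. It is $O(\varepsilon^2)$, because the one-particle and pair densities are bounded. It is also $O(e^{-c\max_j|i_j|})$ by (iii). A weighted geometric mean of these two bounds shows that all the other terms sum to $O(\varepsilon^{3/2})$. We fix $\varepsilon$ so small that $\int\bar u\,\varphi^{\otimes q}>0$.

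Let $\Theta(x)=\sum_{n\in\mathbb Z}\varphi(x-nL)$, and put
\[
\mathcal A=\int dw\,\bar u(w)\,\frac1L\int_0^LQ\big(\Theta(x),\Theta(x+w_2),\dots,\Theta(x+w_q)\big)\,dx\;.
\]
By dominated convergence and \eqref{zero}, $L\mathcal A\to\int\bar u\,\varphi^{\otimes q}$ as $L\to\infty$. We fix $L$ so that $\mathcal A>0$.

Take a smooth non-zero $\chi\ge0$ supported in the interior of $J$, and define
\[
g(x)=\chi(x)\sum_{j\ge1}N_j^{-h}\,\Theta(N_jx)\;,\qquad N_j=2^{j^2}.
\]
Splitting the sum at $N_j\approx1/|y|$ shows that $|\delta_yg|\le C|y|^h$, so $g\in C^h$. For $N=N_j$, both $N^{h-1}\sum_{i<j}N_i^{1-h}$ and $N^h\sum_{i>j}N_i^{-h}$ tend to zero as $j\to\infty$. Hence, for fixed $y$ and uniformly in $x$,
\[
N^h\,\delta_{y/N}g(x)=\chi(x)\,\big[\Theta(Nx+y)-\Theta(Nx)\big]+o(1)\;.
\]
We insert this in \eqref{structure}. The $x$ integral runs over a set of bounded measure, and the rapidly oscillating periodic factor may be replaced by its mean. The H\"older bound allows dominated convergence in $w$. We obtain
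\[
N^{qh-q+2}\,\overline C_{q,N}(f)\ \longrightarrow\ \mathcal A\int\chi^q\,dx>0\qquad(N=N_j\to\infty)\;.
\]
This proves Theorem~\ref{T3}(a).

\subsection{The Weierstrass function and the special case $f(x)=|x|$}

Let $g$ be as in Theorem~\ref{T3}(b). As above, $g\in C^h$. Since $g$ vanishes near the edges, $L_\pm=\pm2\alpha$ and $\Lambda_0=-\bar s\mu+b\mu^2/2$ for small $\mu$. By \eqref{split}, we have to show that $D(\mu)\asymp|\mu|^{2/(1-h)}$.

\medskip\noindent{\bf Upper bound.} On a gap, $E_B\le C\mu^2|B|^{1+2h}$. Then \eqref{gapineq} gives $|B|\le C|\mu|^{1/(1-h)}$. The gaps have total length at most $\ell$, so
\[
D(\mu)\le\sum_BE_B\le C\mu^2\sup_B|B|^{2h}\le C|\mu|^{2/(1-h)}.
\]

\noindent{\bf Lower bound.} For $\lambda=2^j$ consider the non-negative test function
\[
\phi(x)=\chi(x)\,\big[1+{\rm sgn}(\mu)\sin\lambda x\big]\;.
\]
Convexity of $\widetilde W$ gives $\int\widetilde W'\phi'\le0$, and so $\int G\phi'\ge-\int\phi+\mu\int g\phi'$. In $\int g\chi\cos\lambda x$, every frequency $2^i\ne\lambda$ of $g$ is at distance at least $\lambda/2$ from $\lambda$. One integration by parts then gives
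\[
\int g\,\chi\cos\lambda x\,dx=\frac{\lambda^{-h}}2\int\chi^2dx+O(1/\lambda)\;.
\]
Therefore $\int G\phi'\ge c|\mu|\lambda^{1-h}-C$, with constants independent of $\lambda$ and of small $\mu$. Choose the smallest $\lambda=2^j$ for which the right-hand side is at least $1$, so that $\lambda\asymp|\mu|^{-1/(1-h)}$. Since $\|\phi'\|_2\le C\lambda$, the Cauchy--Schwarz inequality gives $D(\mu)\ge c\lambda^{-2}\ge c|\mu|^{2/(1-h)}$.

\medskip
This is the first statement in \eqref{weier}. Since $\Lambda$ is convex, $b>0$ and $D=o(\mu^2)$, the supremum defining $\Psi(s)$ is attained at $|\mu|\le C|s-\bar s|$ when $s$ is near $\bar s$. In that range,
\[
-\mu s-\Lambda(\mu)=-\mu(s-\bar s)-\frac b2\mu^2+\frac{D(\mu)}{8\alpha}\;.
\]
This gives the upper bound on $\Psi$ in \eqref{weier}, and the choice $\mu=-(s-\bar s)/b$ gives the lower bound. At $h=1-2/q$ the exponent is exactly $q$, so the expansion in \eqref{T2eq} fails. The proof of Theorem~\ref{T3} is complete.

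Finally we return to $f(x)=|x|$. For small $\mu$, equation \eqref{L0pp} gives $\Lambda_0=-\alpha\mu+\mu^2/2-\mu^3/(12\alpha)$. There is no gap for $\mu>0$. For $\mu<0$ there is the single gap $(-|\mu|,|\mu|)$, with $D=2|\mu|^3/3$, and it cancels the cubic term in \eqref{split}. We recover the third order transition of \cite{FMS}. The Weierstrass example with $h=1/3$ shows that a singularity of the same order can occur when $f'$ is continuous.

\section{Conclusion}\label{sec:concl}

We have determined, for each $q\ge3$ and each $\alpha>0$, the smoothness that the edge formula \eqref{cq} requires in the bulk of the jellium model \eqref{energy}. For the cumulant itself, an integrable derivative of order $q-1$ suffices, and no smaller H\"older exponent does. The obstruction is the oscillation of the mean density. For the translation-averaged cumulant and for the expansion of $\Lambda$, with $f$ smooth near the edges, the critical exponent is $2-2/q$. Between the two thresholds, the large deviation function has the predicted expansion while the normalised cumulant need not even be bounded.

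Two questions remain open. The first concerns temperatures of order $N$, as in \cite{DLMS,LS,BLS}, where the density oscillations should be negligible. We expect the threshold $2-2/q$ to apply there without any averaging, but a proof would need a version of \eqref{decay} with controlled constants as $\alpha\to0$. The second is whether an identity like \eqref{structure} governs rough statistics of Coulomb gases in higher dimensions.

\end{document}
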